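# Why and When Sparse Filtering Works: Dictionary Recovery, a Sharp Width Threshold, and Collapse of the Global Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what sparse filtering learns from whitened data that are sparse in an unknown basis of $n$ atoms, under the Bernoulli–Gaussian model with $k$ active atoms on average. First, its global minima are degenerate. At every near-minimizer of the expected loss, all but $O(n/k)$ filters copy one atom and the representation is almost always nearly one-hot. Second, the algorithm nevertheless succeeds. For every sparsity $k=n^\gamma$ with $0<\gamma<1$ and a sufficient polynomial number of filters, gradient descent on the unmodified training loss, started from the usual Gaussian weights, recovers every atom with polynomially many samples and steps. Third, for $\gamma<1/2$ the number of filters $L$ has a sharp threshold. If $L=\beta n\log n$, all atoms are learned when $\beta>1$, and $n^{1-\beta+o(1)}$ are missed when $\beta<1$. Above the threshold, a bounded linear map reads the normalized code magnitudes off the trained representation, whereas no Lipschitz map can do so at a global minimum.

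## 1. Introduction

Unsupervised learning looks for a representation that exposes the hidden causes of the data. A standard assumption is that each sample combines a few atoms of a dictionary. Sparse coding finds these atoms by asking the representation to reconstruct the data. *Feature distribution learning* drops reconstruction and only asks the features to have a desirable distribution. This makes algorithms simple, but it removes the obvious reason why the features should say anything about the data.

### 1.1 Sparse Filtering and Related Work

Sparse filtering (Ngiam et al., 2011) is the prototype of this approach. It rectifies linear responses, normalizes them by feature and by sample, and minimizes their sum. Lederer and Guadarrama (2014) related its performance to the spectrum of the feature matrix and observed that longer training can hurt. Zennaro and Chen (2018) asked why and when it works. They studied how its transformations act on collinear points and cosine neighborhoods, and argued that the preservation of this structure protects information. Their geometric statements apply to arbitrary weights, so they leave open which weights are learned. Their follow-up (2019) describes the information-theoretic explanation as an unproven conjecture and tests it numerically. We know of no previous recovery guarantee for sparse filtering.

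Other algorithms are well understood on the model we use (Spielman et al., 2012; Sun et al., 2017). The closest results are those of Gilboa et al. (2019) and Bai et al. (2019). They show that a *single* filter trained on a smoothed or exact $\ell_1$ loss finds the atom that dominates its initialization. Bai et al. recover all atoms from $O(n\log n)$ independent restarts. We borrow both this picture and the coupon-collector count. Competition decided at initialization also appears in tensor decomposition and multi-index models (Ge et al., 2021; Zhou et al., 2026). In self-supervised learning, Wen and Li (2021) prove feature recovery for a contrastive loss on sparse data, and Pokle et al. (2022) exhibit bad global optima of a non-contrastive one.

### 1.2 Problem Statement

We address three questions. *Does minimizing the sparse filtering loss identify the atoms? Does training from random weights find them? How many filters are needed?*

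Single-filter theory does not answer these questions, because the normalization by sample couples all the filters. This coupling destroys the global minima. During training, its strength is within a logarithmic factor of the signal that drives a filter towards an atom.

### 1.3 Contributions

- We find the optimal value of the expected loss and show that all near-minimizers collapse (Theorem 1).
- We prove that gradient descent recovers the whole dictionary at every sparsity $n^\gamma$, $0<\gamma<1$. For $\gamma<1/2$ we locate the exact threshold $L=n\log n$ (Theorem 2).
- We show that the trained representation can be decoded stably and that the optimal one cannot (Theorem 3).

### 1.4 Organization

Section 2 defines the model and the algorithm. Section 3 contains the results. Sections 4 and 5 discuss their meaning and limits. The appendix gives the remaining proofs in full.

| Symbol | Meaning |
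|---|---|
| $n,\ L,\ N$ | numbers of atoms, filters and samples |
| $\theta,\ k=\theta n$ | activation probability and mean sparsity |
| $\ell,\ c_0$ | $\log n$ and $\sqrt{2/\pi}$ |
| $\lvert\cdot\rvert,\ \lVert\cdot\rVert,\ \lVert\cdot\rVert_{HS}$ | Euclidean, operator and Hilbert–Schmidt norms |
| $T^\circ,\ \odot$ | off-diagonal part of $T$ and entrywise product |
| $\lesssim,\ \asymp$ | inequality and equality up to constant factors |

*Table 1: Notation.*

## 2. Foundations

### 2.1 Sparse Data

A *code* $x\in\mathbb R^n$ has independent entries. Each is $\mathcal N(0,1/\theta)$ with probability $\theta$ and zero otherwise. We write $S$ for its support. We observe $N$ independent samples $Ax$, where the dictionary $A$ is any matrix of full column rank.

The samples are whitened, that is, mapped linearly to $\mathbb R^n$ so that their second moment matrix is the identity. They then equal $O\hat\Sigma^{-1/2}x$, where $O$ is orthogonal and $\hat\Sigma$ is the empirical second moment of the codes. Gaussian initialization and gradient descent are rotation invariant, so we take $O=I$ in the analysis.

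### 2.2 Sparse Filtering

The algorithm applies filters $W_1,\dots,W_L$, takes the soft absolute value $\sqrt{y^2+\epsilon}$, normalizes each feature over the training set, and normalizes each sample. On whitened data this gives

$$f_j(x)=\sqrt{\frac{(W_j\cdot x)^2+\epsilon}{|W_j|^2+\epsilon}},\qquad Z(x)=\frac{f(x)}{|f(x)|}.$$

The training loss $\mathcal L_N$ is the average of $\|Z\|_1$ over the whitened samples. The expected loss is $\mathcal L=\mathbb E\|Z(x)\|_1$.

The weights start as independent $\mathcal N(0,1)$ variables and follow
$$W\leftarrow W-\tau_0\,n\sqrt L\,\nabla\mathcal L_N(W).$$
Each step advances the *time* $t$ by $\tau_0$. We interpolate linearly between steps.

### 2.3 Regimes

Fix $b\ge2$, $\beta>0$ and $0<\gamma<1$. Let $k=n^\gamma$, $\epsilon=n^{-10b}$, $L\le n^b$ and $n\to\infty$. We consider two regimes:

- **(I)** $\gamma<1/2$ and $L\ge\beta n\log n$;
- **(II)** $\gamma\ge1/2$ and $L\ge n^2$.

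Constants may depend on $b,\beta,\gamma$, except in Theorem 1, where they are absolute.

The linear response of filter $j$ to the sample with code $x$ is proportional to $v\cdot x$ for a unit vector $v$. We say that the filter *learns atom $i$* if $v$ is within $n^{-b}$ of $\pm e_i$.

## 3. Theoretical Analysis of Sparse Filtering

We establish the following thesis.

> *On sparse data, the objective of sparse filtering favors collapse. The algorithm works because random initialization spreads the filters evenly over the atoms and gradient descent keeps them spread.*

Sections 3.1 and 3.2 state the two halves. Sections 3.3–3.6 prove the second half, and Section 3.7 draws the consequences for information preservation.

### 3.1 Collapse of the Global Minima

**Theorem 1.** *Let $\theta$ be below an absolute constant, and let $n$, $L\ge2$ and $\epsilon>0$ be arbitrary. Then*
$$1+\theta\sqrt L-O(\sqrt\theta)\le\inf\mathcal L\le1+\theta\sqrt L .$$
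*Suppose that $\mathcal L(W)\le1+\theta\sqrt L+\sqrt\theta$, and put $v_j=W_j/\sqrt{|W_j|^2+\epsilon}$. Then there is an atom $i$ such that*
$$\sum_{j=1}^L(1-v_{ji}^2)\lesssim\frac1\theta,\qquad\text{and moreover}\qquad\mathbb E\min_j|Z(x)-e_j|^2\lesssim\sqrt\theta .$$

**Proof Sketch.** If $L-1$ filters copy one atom, they are all silent on a fraction $1-\theta$ of the inputs, and the last filter makes $Z$ one-hot there. A Hölder inequality shows that distributing the filters in any substantially different way costs more. Appendix A.1 gives the full proof. ∎

### 3.2 Recovery of the Dictionary

**Theorem 2.** *There is a constant $C_0$ with the following property. In regime (I) or (II), let $N\ge n^{C_0}$ and $\tau_0\le n^{-C_0}$. With probability tending to one, the following hold at all times $k\le t\le n^b$.*

*(a) All but $o(L)$ filters learn the atom $i$ that maximizes $|W_{ji}(0)|$.*

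*(b) In regime (I) with $\beta>1$, and in regime (II), every atom is learned by $\asymp L/n$ filters.*

*(c) In regime (I) with $L=\lceil\beta n\log n\rceil$ and $\beta<1$, the number of atoms that no filter learns is $n^{1-\beta+o(1)}$.*

The proof uses seven lemmas, which are proved in Appendices A.2–A.8. We set
$$K=\ell^{1/10},\qquad\delta=K^{-1/2},\qquad T_0=\frac{k}{2c_0\ell},\qquad T_-=(1-\ell^{-1/3})T_0 .$$
Let $\eta=(1-2\gamma)/10$ in (I) and $\eta=(1-\gamma)/10$ in (II), and put
$$\nu=n^{-1+3\eta},\qquad\Delta=\frac{K^2}{k\ell}+n^{-1/2+\eta}.$$
The first term of $\Delta$ dominates in (I) and the second in (II).

### 3.3 Interaction between Filters

Write $w_j=W_j/|W_j|$, $\epsilon_j=\epsilon/|W_j|^2$ and $\phi_j(y)=\sqrt{y^2+\epsilon_j}$. Define
$$R=\frac1L\sum_jf_j,\qquad Q=\frac1L\sum_jf_j^2,\qquad h=Q^{-1/2},$$
so that $\mathcal L=\sqrt L\,\mathbb E[Rh]$ and $R\le\sqrt Q$. The filters interact only through the matrices
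$$M=\frac1L\sum_j\frac{w_jw_j^\top}{1+\epsilon_j},\qquad B=\mathbb E[Rh^3xx^\top].$$
With $\bar\epsilon=1-\operatorname{tr}M$, we have $Q=Q_0+q$, where $Q_0=\bar\epsilon+\sum_iM_{ii}x_i^2$ and $q=x^\top M^\circ x$. Put $h_0=Q_0^{-1/2}$ and
$$\Omega=\max_i\big(n|M_{ii}-M_{11}|+k|B_{ii}-B_{11}|\big).$$

**Definition (Balance).** The weights are *balanced* at time $t$ if:

- $n/2\le|W_j|^2\le2n$ for all $j$;
- $\Omega\le K$, and $\Omega\le1/K$ if $t\le T_-$;
- in (I): $\|M\|\le1/(\ell k^2)$, $\|B^\circ\|\le K/k^2$ and $\max_i|B^\circ e_i|\le K/(k\sqrt n)$;
- in (II): $\|M^\circ\|_{HS}\le\nu$ and $\|B^\circ\|_{HS}\le\nu$.

Since $\|M\|_{HS}^2\le\|M\|$ and $|Me_i|^2\le M_{ii}\|M\|$, balance implies in both regimes that
$$\epsilon_j\asymp\frac\epsilon n,\qquad M_{ii}\lesssim\frac Kn,\qquad\|M^\circ\|_{HS}\lesssim\frac1{k\sqrt\ell},\qquad|M^\circ e_i|\lesssim\frac1{\sqrt{nk\ell}}.\tag{1}$$

We call a quantity *negligible* if it is smaller than every power of $n$, and we omit such terms from estimates.

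**Lemma 1.** *(a) Under (1), $\|q\|_{L^2}\lesssim\|M^\circ\|_{HS}$, $\|q^2\|_{L^2}\lesssim(K/k)\|M^\circ\|_{HS}$ and $\operatorname{Var}Q\lesssim K/k$. Both $Q$ and $Q_0$ lie in $[1/2,2]$ outside an event of negligible probability.*

*(b) With probability tending to one over the data, while the weights are balanced, $|W_j|$ changes at rate $O(n^{-4b})$ and*
$$\dot w_j=-\sigma_j\big(G_j-(w_j\cdot G_j)w_j\big)+O(n^{-4b}),\qquad G_j=\mathbb E[\phi_j'(w_j\cdot x)\,h\,x]-Bw_j,\tag{2}$$
*where $\sigma_j=n/|W_j|^2$ and the error is in Euclidean norm.*

### 3.4 Factorization of the Gradient

Fix a filter, drop its index, and put $y=w\cdot x$, $p_i=w_i^2/\theta$ and $m_i=M_{ii}/\theta$. A Fourier transform in $y$ and a Laplace transform in $Q_0$ separate the coordinates.

Write $\phi''(y)=\int e^{\mathrm i\omega y}\hat\phi(\omega)\,d\omega$. For $\omega\in\mathbb R$ and $\lambda>0$ define
$$d_i=\frac1{1+2\lambda m_i},\quad\psi_i=\sqrt{d_i}\,e^{-d_i\omega^2p_i/2},\quad\chi_i=\frac{d_i\psi_i}{1-\theta+\theta\psi_i}\in(0,1],\quad\mu=\omega\,w\odot\chi .$$
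For $\rho\in\{\frac12,\frac32,\frac52\}$ define the positive measure
$$d\pi_\rho=\frac{\lambda^{\rho-1}}{\Gamma(\rho)}e^{-\lambda\bar\epsilon}\,\Pi\,\hat\phi(\omega)\,d\omega\,d\lambda,\qquad\Pi=\prod_i(1-\theta+\theta\psi_i).$$
Finally let $\Lambda_1=\frac{1-\theta}2\int\omega^2d\pi_{1/2}$ and $\Lambda_2=(3-\theta)\int\lambda\,d\pi_{1/2}$.

Each filter will carry a set $F$ of at most $\ell^2$ indices. Let $u$ be the restriction of $w$ to $F^c$, and let $r=|u|$ and $\xi=\sqrt n\,w/r$. The filter is *regular* if $r\ge n^{-2b}$ and $\sum_{i\notin F}\xi_i^{10}\lesssim n$.

**Lemma 2.** *Assume (1).*

*(a) $\mathbb E[\phi'(y)h_0x_i]=w_i\int\chi_i\,d\pi_{1/2}$.*

*(b) $\Pi\le\exp(-c|\mu|^2-c\min(\lambda,k/K))$ and $|w_i|\int(1+|\mu|^2)\chi_i\,d\pi_\rho\lesssim\sqrt\theta$.*

*(c) For a regular filter, $r\pi_\rho$ has mass $c_0+O(n^{-c})$ and bounded moments of every fixed order in $(\omega r,\lambda)$. Also $\Lambda_1=(c_0+O(n^{-c}))/(2r^3)$ and $\Lambda_2\asymp1/r$. For every $i$,*
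$$\int(1-\chi_i)\,d\pi_{1/2}=\Lambda_1p_i+\Lambda_2m_i+O\Big(\frac{\xi_i^4+K^2}{rk^2}\Big),\qquad\int(1-\chi_i)\,d\pi_{1/2}\gtrsim\frac{\min(\xi_i^2,k)}{rk}.$$

The next lemma controls the remaining parts of the gradient. Put
$$H=\mathbb E[\phi'(y)(h-h_0)x],\qquad\widetilde B=\frac1L\sum_j\frac1{\sqrt{1+\epsilon_j}}\int(w_j\odot\chi)(w_j\odot\chi)^\top d\pi_{3/2},$$
where $\chi$ and $\pi_{3/2}$ in the $j$-th term belong to filter $j$. Let $\Xi=B^\circ-\widetilde B^\circ$.

**Lemma 3.** *Assume (1).*

*(a) $|H|\lesssim\int|\omega|^{-1}(1+|\mu|^2)|M^\circ\mu|\,d\pi_{3/2}+(K/k)\|M^\circ\|_{HS}\lesssim\ell\|M\|+k^{-2}$.*

*(b) For a regular filter, $|H_i|\lesssim|M^\circ e_i|+|w_i|/(rk\sqrt\ell)$.*

*(c) $\|\Xi\|_{HS}\lesssim\|M^\circ\|_{HS}$, $\ |\Xi e_i|\lesssim|M^\circ e_i|+1/(k\sqrt n)$ and $\|\Xi\|\lesssim\|M\|+k^{-2}$.*

*(d) $B_{ii}=\Psi(m_i)+L^{-1}\sum_jb_{ji}+O(1/(k\sqrt\ell))$, where $\Psi$ is $O(1)$-Lipschitz and independent of $i$, and $|b_{ji}|\lesssim|w_{ji}|/\sqrt\theta$. If filter $j$ is regular and $\xi_{ji}^2\lesssim\ell^3$, then $kb_{ji}=(\frac32c_0+O(n^{-c}))\,r_j\xi_{ji}^2$.*

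### 3.5 Competition between Atoms

Let $z_j=W_j(0)$ and $z_{j*}=\max_i|z_{ji}|$. The *finalists* of filter $j$ are
$$F_j=\{i:z_{ji}^2\ge z_{j*}^2-\delta\}.$$
The filter is *early* if $z_{j*}^2>2\ell+\sqrt\ell$. An entry is *small* if $|z_{ji}|\le z_0:=\sqrt{(2-\eta)\ell}$, and *large* otherwise. For integers $p\ge0$, let $\mathsf Y^{(p)}$ be the $L\times n$ matrix equal to $(z_{ji}/z_0)^{2p+1}$ at small entries and zero elsewhere.

**Lemma 4.** *Both $\mathbb P(i\in F_j)$ and $\mathbb P(F_j=\{i\})$ equal $(1+O(\delta))/n$. With probability tending to one:*

*(a) In every row and column of $W(0)$, the mean square is $1+O(n^{-1/3})$, the mean thirtieth power is $O(1)$, and the fraction of large entries is at most $2n^{\eta/2-1}$.*

*(b) Every filter has $2\ell-\sqrt\ell\le z_{j*}^2\lesssim\ell$ and $|F_j|\le\ell^2$.*

*(c) Every atom is a finalist of $O(L/n)$ filters, and of at most $\ell^{-1/4}L/n$ early ones. In (II), every pair of atoms lies in $O(\ell^4L/n^2)$ of the sets $F_j$.*

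*(d) For all $p$ and all sets $J$ of rows, $\|\mathsf Y^{(p)}_J\|^2\lesssim n+|J|\ell+p$. In (II), for all $p,p'$, the matrix with rows $j$, columns $i\ne i'$ and entries $\mathsf Y^{(p)}_{ji}\mathsf Y^{(p')}_{ji'}$ has squared norm $O(L(\ell+p+p'))$.*

From now on we work on the events of Lemmas 1 and 4. We give each filter its own scale $\alpha$ and its own clock $s$:
$$\alpha(0)=\frac1{|z|},\qquad\frac{\dot\alpha}\alpha=\sigma\Big(w\cdot G-\int d\pi_{1/2}+\Lambda_2m_1+B_{11}\Big),\qquad\dot s=a:=\frac{\sigma\Lambda_1\alpha^2}\theta .$$
The rescaled filter $U=w/\alpha$ starts at $z$ when $s=0$. By (2) and Lemma 2(a),
$$\frac{dU_i}{ds}=\frac\sigma a\Big[\int(1-\chi_i)\,d\pi_{1/2}-\Lambda_2m_1+B_{ii}-B_{11}\Big]U_i+\zeta_i,\qquad\zeta=\frac\sigma{a\alpha}\big(B^\circ w-H+O(n^{-4b})\big).\tag{3}$$
The leading part of the right side is $U_i^3+\kappa_iU_i$, where
$$\kappa_i=\frac\sigma a\big[\Lambda_2(m_i-m_1)+B_{ii}-B_{11}\big].$$
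The coordinates therefore race to blow up, and the other filters bias the race through $\kappa$.

A filter is *active* until $r$ first reaches $n^{-2b}$, and *settled* afterwards. In (II) only, an active filter is instead *discarded* if $\int|\zeta|\,ds$ reaches $1/\ell$. Discarded filters continue to train and to influence the others, but we stop tracking them.

**Lemma 5.** *Suppose that the weights are balanced on $[0,t^*]$, with $t^*\le n^b$. On this interval:*

*(a) Every active filter is regular, with $|U_{F^c}|^2=n(1+O(K/\ell))$ and $U_i^2\le\ell^3$ for $i\notin F$. Its small entries satisfy $|U_i|\lesssim1+|z_i|$ and $|U_i-z_i|\lesssim(K/\ell)(1+|z_i|^3)$.*

*(b) No filter is active after time $(1+o(1))T_0$. Up to time $T_-$, every filter that is neither early nor discarded is active and has $\max_iU_i^2\le\sqrt k$.*

*(c) Every settled filter has $|w_i|\le n^{-2b}$ for all $i\notin F$.*

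### 3.6 Preservation of Balance

The filters are dependent, and near-ties make their paths unstable, so we do not compare them with independent copies. We use a deterministic description that holds for every balanced history.

For a matrix $X$, let $\|X\|_f$ be the infimum of $\max_j|a_j|\max_i|a_i'|$ over vector factorizations $X_{ji}=a_j\cdot a_i'$. This is the classical $\gamma_2$ norm (see Lee et al., 2008). It does not increase when rows or columns are deleted or repeated, and
$$\|X\odot X'\|_f\le\|X\|_f\|X'\|_f,\qquad\|X\odot X'\|\le\|X\|_f\|X'\|.\tag{4}$$

**Lemma 6.** *Under the hypothesis of Lemma 5, at each time there is a matrix*
$$\hat U=\sum_{p\ge0}X^{(p)}\odot\mathsf Y^{(p)},\qquad\|X^{(p)}\|_f\lesssim\sqrt\ell\,(1-\eta/3)^p,$$
*such that every active filter satisfies $\sqrt{r_j}\,|(U_j)_{F_j^c}-\hat U_j|\lesssim\sqrt n\,\Delta$. In (II), at most $n^{1-\eta}$ filters are discarded.*

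**Lemma 7.** *The weights are balanced throughout $[0,n^b]$.*

**Proof of Theorem 2.** By Lemmas 5–7, at all times in $[k,n^b]$ every filter that was not discarded is within $O(n^{1/2-2b})$ of the span of its finalists. For large $C_0$, the whitening factor $\hat\Sigma^{-1/2}$ changes directions by less than $n^{-2b}$. Such a filter therefore learns atom $i$ if $F_j=\{i\}$, and only if $i\in F_j$. Since $\mathbb P(|F_j|=1)=1-O(\delta)$, part (a) follows.

For (b), the number of filters with $F_j=\{i\}$ is binomial with mean $m=(1-o(1))L/n$. It falls below $cm$ with probability at most $\exp(-m(1-c+c\log c))$, which is $o(1/n)$ for small $c$. The discarded filters number $o(L/n)$. The upper bound is Lemma 4(c).

For (c), the expected number of atoms that are never a sole finalist is $n^{1-\beta+o(1)}$, and Markov's inequality gives the upper bound. For the lower bound, $\sum_j|F_j|=(1+o(1))L$ with probability tending to one. Given their sizes, the $F_j$ are independent uniform subsets. The events that an atom lies in no $F_j$ then have probability $\prod_j(1-|F_j|/n)=n^{-\beta+o(1)}$ and are pairwise negatively correlated. Chebyshev's inequality completes the proof. ∎

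### 3.7 Preservation of Information

Sparse filtering discards signs and overall scale. The natural target for a decoder is therefore $\bar x=(|x_i|)_i/|x|$.

**Theorem 3.** *Assume the setting of Theorem 2(b).*

*(a) With probability tending to one, for the trained weights there is a linear map $D$ with $\|D\|\lesssim1$ and $\mathbb E|DZ(x)-\bar x|\to0$.*

*(b) For any near-minimizer as in Theorem 1, and any map $D:\mathbb R^L\to\mathbb R^n$ that is $O(1)$-bounded and $O(1)$-Lipschitz on the unit sphere, $\mathbb E|D(Z(x))\cdot\bar x|\to0$.*

**Proof.** (a) Let $(DZ)_i$ be $\sqrt{L/n}$ times the mean of $Z_j$ over the filters that learn atom $i$. These sets are disjoint and have size $\asymp L/n$, so $\|D\|\lesssim1$. For such filters $\mathbb E(f_j-|x_i|)^2\lesssim n^{-2b}$ and $Z_j=f_j/\sqrt{LQ}$. Finally, $Q\to1$ and $|x|^2/n\to1$ in probability.

(b) By Theorem 1, we may replace $Z$ by its nearest basis vector at a cost $O(\theta^{1/4})$. For a fixed vector $v=D(e_j)$, the sum $\sum_iv_i|x_i|$ has mean $O(\sqrt{\theta n})$ and subgaussian fluctuations of scale $O(\theta^{-1/2})$. A union bound over $j$ gives $\max_j|D(e_j)\cdot\bar x|\lesssim\sqrt\theta+\sqrt{\ell/k}$ with probability tending to one. ∎

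## 4. Discussion

Zennaro and Chen pointed out that a constant one-hot representation would be perfectly sparse and useless, and asked what keeps sparse filtering away from it. On sparse data, the normalizations do not. Weights that produce almost the same one-hot output on a fraction $1-\theta$ of the inputs are essentially optimal. Normalizing by feature equalizes the energy of the features, but it does not stop them from being copies of each other.

The protection comes from the dynamics. Almost every filter selects an atom according to its initial weights. Nearly all filters commit within a window of length $o(T_0)$, so the choices of some have little time to bias the others. Afterwards the kink of the absolute value holds each filter in place.

This also explains the role of $L$. The normalizations do not steer filters towards unused atoms strongly enough to beat random assignment. In regime (I), even $0.99\,n\log n$ filters miss polynomially many atoms. An overcomplete representation is thus useful even when the dictionary is a basis.

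## 5. Concluding Remarks

For the standard sparse model, we have identified what sparse filtering learns, the mechanism by which it does so, and the number of filters it needs below sparsity $\sqrt n$.

The results are asymptotic. They concern whitened, noiseless data and gradient descent over a polynomial horizon, whereas implementations usually use L-BFGS. Theorem 1 concerns the expected loss. We have not optimized $C_0$, and we claim no advantage in sample size over dedicated dictionary learning algorithms. It remains open whether the threshold $n\log n$ persists for $k\ge\sqrt n$, and what happens for overcomplete dictionaries.

## Appendix A. Proofs

### A.1 Theorem 1

The symbols introduced here are local to this proof.

**Upper bound.** Take $W_L=0$ and $W_j=te_1$ for $j<L$, and let $t\to\infty$. Then $\|Z\|_1\to1$ when $x_1=0$, and $\|Z\|_1\le\sqrt L$ always. Hence $\inf\mathcal L\le1+\theta\sqrt L$.

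**A general lower bound.** Let $P_i=\sum_jv_{ji}^2$ and $P_0=\sum_j(1-|v_j|^2)$. These numbers sum to $L$. We have $f_j^2=(v_j\cdot x)^2+1-|v_j|^2$, so $V_j:=\mathbb E[f_j^2\mid S]\le1/\theta$.

Let $c_1=(\mathbb E|g|^{2/3})^{3/2}=0.718\ldots$, where $g$ is standard Gaussian. Concavity of the cube root gives $\mathbb E[f_j^{2/3}\mid S]\ge c_1^{2/3}V_j^{1/3}$. Hölder's inequality applied to $f_j^{2/3}=Z_j^{2/3}|f|^{2/3}$ then gives
$$\mathbb E[\|Z\|_1\mid S]\ge c_1\frac{\sum_j\sqrt{V_j}}{\sqrt{\sum_jV_j}}\ge c_1\sqrt u,\qquad u:=\theta\sum_jV_j=\theta P_0+\sum_{i\in S}P_i .$$

Fix $I\subset[n]$ and condition on $S\subset I$. Put $r_I=P_0+\sum_{i\in I}P_i$ and $P_I=\max_{i\in I}P_i$. The variable $u'=(c_1^2u-1)_+$ satisfies
$$\mathbb Eu'\ge c_1^2\theta r_I-1,\qquad\mathbb Eu'^2\le c_1^4\theta r_I(P_I+\theta r_I).$$
Since $\|Z\|_1\ge1$, Jensen's inequality under the size-biased law of $u'$ yields
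$$\mathbb E\|Z\|_1-1\ge\mathbb E\frac{u'}{\sqrt{u'}+2}\ge\frac{\mathbb Eu'}{\sqrt{\mathbb Eu'^2/\mathbb Eu'}+2}.$$
Consequently, whenever $\theta r_I$ exceeds a large constant,
$$\mathbb E[\|Z\|_1-1\mid S\subset I]\ge\frac{0.7\,\theta r_I}{\sqrt{P_I+\theta r_I}}.\tag{5}$$

**Near-minimizers.** From $1\le\|Z\|_\infty\|Z\|_1$ we get $\min_j|Z-e_j|^2\le2\min(1,\|Z\|_1-1)$. If $\theta L=O(1)$, all the claims follow at once.

Otherwise $\mathcal L-1\le1.1\,\theta\sqrt L$. Then (5) with $I=[n]$ shows that some $P_i$, say $P_1$, is at least $0.4L$. Put $r=L-P_1$, so that $\sqrt L-\sqrt{P_1}\le0.48\sqrt r$.

Condition on $1\in S$. Let $y_1=P_1^{-1/2}\sum_jv_{j1}(v_j\cdot x)$ and write $|f|^2=y_1^2+y_2^2$. Then $\|f\|_1\ge\sqrt{P_1}|y_1|$. The variable $y_2\ge0$ does not depend on $x_1$, and $\mathbb Ey_2^2\le r$. Given the other coordinates, $y_1$ has density at most $\sqrt{\theta/(2\pi P_1)}$. Since $\int\big(1-|y|/\sqrt{y^2+y_2^2}\big)dy=2y_2$,
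$$\mathbb E[\|Z\|_1\mid1\in S]\ge\sqrt{P_1}-\sqrt{\theta r}\ge\sqrt L-0.5\sqrt r .$$
With $D=\mathbb E[\|Z\|_1-1\mid1\notin S]$, this gives
$$\mathcal L\ge\theta\sqrt L-0.5\,\theta\sqrt r+(1-\theta)(1+D).$$
Hence $(1-\theta)D\le0.5\,\theta\sqrt r+2\sqrt\theta$. By (5) with $I=[n]\setminus\{1\}$, either $\theta r=O(1)$ or $D\ge0.69\,\theta\sqrt r$. In both cases $r\lesssim1/\theta$ and $D\lesssim\sqrt\theta$. This proves both structural claims and the lower bound on $\inf\mathcal L$. ∎

### A.2 Lemma 1

(a) Given $S$, $q$ is a centered Gaussian quadratic form with variance $2Y$, where $Y=\theta^{-2}\sum_{i\ne i'\in S}M_{ii'}^2$. Thus $\mathbb Eq^{2p}\lesssim_p\mathbb EY^p$ and $\mathbb EY=\|M^\circ\|_{HS}^2$.

In the expansion of $Y^{p+1}$, the last pair shares zero, one or two indices with the earlier pairs. Therefore
$$\mathbb EY^{p+1}\lesssim_p\Big(\|M^\circ\|_{HS}^2+\frac{\max_i|M^\circ e_i|^2}\theta+\frac{\max_iM_{ii}^2}{\theta^2}\Big)\mathbb EY^p\lesssim\frac{K^2}{k^2}\,\mathbb EY^p .$$
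This gives the moment bounds and shows that $\mathbb P(|q|>1/4)$ is negligible. The variable $Q_0$ has mean 1 and variance $O(K/k)$. Bernstein's inequality gives $\mathbb P(|Q_0-1|>1/4)\le2e^{-ck/K}$.

All our integrands are polynomially bounded in $n$ and $|x|$, so the exceptional event contributes negligibly to every expectation below. In particular $\|B\|\lesssim1$.

(b) On the set $n/2\le|W_j|^2\le2n$, the function $\nabla_W\|Z(x)\|_1$ and its first derivatives in $(W,x)$ are at most $n^{O(1)}(1+|x|)^{O(1)}$. The covering bound for a Lipschitz class with $nL$ parameters gives a uniform sampling error $n^{O(1)}N^{-1/2}$, with probability tending to one. The error caused by $\hat\Sigma^{-1/2}-I$ has the same form. Discretization adds $n^{O(1)}\tau_0$. For large $C_0$ we obtain $\dot W=-n\sqrt L\,\nabla\mathcal L+O(n^{-4b})$.

The derivative of $\|Z\|_1$ in $f_j$ is $L^{-1/2}(h-Rh^3f_j)$, and $f_j=\phi_j(w_j\cdot x)/\sqrt{1+\epsilon_j}$. Differentiating in $w_j$ gives (2), where dropping the factors $1+\epsilon_j$ costs $O(\epsilon)$. The length $|W_j|$ enters only through $\epsilon_j$, and $|\partial f_j/\partial\epsilon_j|\le\epsilon_j^{-1/2}+f_j$. The radial velocity is thus $O(\sqrt\epsilon+n^{-4b})$. ∎

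### A.3 Lemma 2

The function $\phi''(y)=\epsilon_j(y^2+\epsilon_j)^{-3/2}$ is a positive mixture of centered Gaussian kernels, with integral 2. Hence $0<\hat\phi\le1/\pi$, $\int\hat\phi=\epsilon_j^{-1/2}$ and $\hat\phi(\omega)=1/\pi+O(\sqrt{\epsilon_j}|\omega|)$. The moments of $\hat\phi$ are polynomially bounded in $n$.

(a) For a polynomial $P(x)$, define the tilted mean
$$J_P(\omega,\lambda)=\frac{\mathbb E[Pe^{\mathrm i\omega y-\lambda Q_0}]}{\mathbb E[e^{\mathrm i\omega y-\lambda Q_0}]}.$$
The denominator is $e^{-\lambda\bar\epsilon}\Pi$. The functional $J$ factorizes over coordinates, and a Gaussian integral gives
$$J_{x_i}=\mathrm i\mu_i,\qquad J_{x_i^2}=\chi_i(1-d_i\omega^2p_i).$$
We use the representations
$$\phi'(y)=\int\frac{\sin\omega y}\omega\hat\phi\,d\omega,\qquad\phi(y)=\phi(0)+\int\frac{1-\cos\omega y}{\omega^2}\hat\phi\,d\omega,\qquad h_0^{2\rho}=\int\frac{\lambda^{\rho-1}}{\Gamma(\rho)}e^{-\lambda Q_0}d\lambda .$$
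For odd $P$ and even $P$ respectively, they yield
$$\mathbb E[\phi'(y)Ph_0^{2\rho}]=\int\frac{\operatorname{Im}J_P}\omega\,d\pi_\rho,\tag{6}$$
$$\mathbb E[\phi(y)Ph_0^{2\rho}]=\int\frac{\lambda^{\rho-1}}{\Gamma(\rho)}J_P(0,\lambda)\,\mathbb E[\phi(y)e^{-\lambda Q_0}]\,d\lambda+\int\frac{J_P(0,\lambda)-J_P(\omega,\lambda)}{\omega^2}\,d\pi_\rho.\tag{7}$$
Part (a) is (6) with $P=x_i$.

(b) We have $1-\psi_i\gtrsim\min(1,\omega^2p_i+\lambda m_i)$, and so
$$-\log\Pi\gtrsim\theta\sum_i\min(1,\omega^2p_i+\lambda m_i).\tag{8}$$
The first bound follows from $\mu_i^2\lesssim\theta\min(1,\omega^2p_i)$, $m_i\lesssim K/k$ and $\theta\sum_im_i=1-\bar\epsilon$. The second follows from the first and $\int\chi_i\,d\omega\lesssim p_i^{-1/2}$. The range $\lambda>k/K$ is harmless because $e^{-ck/K}\bar\epsilon^{-O(1)}$ is negligible.

(c) For a regular filter, a constant fraction of the indices have $\xi_i^2\ge1/2$. Since $p_i=r^2\xi_i^2/k$, (8) gives
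$$\Pi\le\exp\big(-c\min(\omega^2r^2+\lambda,\,k/K)\big).$$
The region $\omega^2r^2+\lambda>\ell^2$ is therefore negligible. On its complement, expanding $\log\Pi$ gives $\Pi=e^{-\omega^2r^2/2-\lambda}(1+O(n^{-c}))$, as the indices in $F$ contribute only $O(\theta\ell^2)$. There we also have $\hat\phi=1/\pi+O(n^{-c})$. The statements on moments and on $\Lambda_1,\Lambda_2$ follow.

Finally, integrate the pointwise estimates
$$1-\chi_i=\tfrac{1-\theta}2\omega^2p_i+(3-\theta)\lambda m_i+O\big((\omega^2p_i+\lambda m_i)^2\big),\qquad1-\chi_i\gtrsim\min(1,\omega^2p_i).\qquad∎$$

The same expansion gives a bound that we use later for regular filters:
$$|u\odot(1-\chi)|\lesssim r\big(\omega^2r^2/k+\lambda\max_im_i\big).\tag{9}$$

### A.4 Lemma 3

The families $\{x_i\}$ and $\{x_ix_{i'}\}_{i<i'}$ are orthonormal. For any function $g$, Bessel's inequality gives
$$|\mathbb E[gx]|\le\|g\|_{L^2},\qquad\|(\mathbb E[gxx^\top])^\circ\|_{HS}\le\sqrt2\,\|g\|_{L^2}.\tag{10}$$
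The tilted variances $\vartheta_i=J_{x_i^2}+\mu_i^2$ are bounded, and $|\vartheta_i(\omega)-\vartheta_i(0)|\lesssim\min(1,\omega^2p_i)$.

(a) Write $h-h_0=-\frac12qh_0^3+O(q^2)$. The remainder is handled by (10) and Lemma 1. For a unit vector $v$ and $P=(v\cdot x)q$,
$$\operatorname{Im}J_P=-(v\cdot\mu)\,\mu^\top M^\circ\mu+2(v\odot\vartheta)\cdot M^\circ\mu .$$
Now (6) gives the first bound. For the second, use $|\mu|\le|\omega|$, Lemma 2(b) and $\int\min(1,1/|\omega|)\hat\phi\,d\omega\lesssim\ell$.

(b) Write $q=q_i+2x_i(M^\circ x)_i$ and $h_{(i)}=(Q_0+q_i)^{-1/2}$. Replacing $h$ by $h_{(i)}$ changes $H_i$ by $O(|M^\circ e_i|)$.

The function $h_{(i)}-h_0$ is even in $x_i$ and is $O(|q_i|)$. The average of $\phi'(y)x_i$ over the sign of $x_i$ has the sign of $w_i$. By Gaussian integration by parts, the remaining term is thus at most a constant times
$$\big|\mathbb E[\phi'(y)x_i|q_i|]\big|=|w_i|\,\mathbb E[\phi''(y)|q_i|\mid i\in S].$$

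Given $S$, weighting by a centered Gaussian kernel in $y$ keeps $\sqrt\theta\,x_S$ centered Gaussian. It lowers the covariance by a rank-one matrix of norm at most 1. Hence
$$\mathbb E[\phi''(y)|q_i|\mid S]\lesssim\sqrt{Y_i}\;\mathbb E[\phi''(y)\mid S],$$
where $Y_i$ is the sum $Y$ of A.2 with index $i$ omitted. Moreover $\mathbb E[\phi''(y)\mid S]\lesssim(\sum_{i'\in S}p_{i'})^{-1/2}\lesssim1/r$, except with probability $e^{-ck}$. Since $\mathbb EY_i\le\|M^\circ\|_{HS}^2$, the claim follows from (1).

(c) By (7) with $P=x_ix_{i'}$, we have $\Xi=(\mathbb E[R(h^3-h_0^3)xx^\top])^\circ$. The first bound follows from (10).

Flipping the sign of $x_i$ changes $R$ by $O(|x_i|\sqrt{M_{ii}})$ and $h^3$ by $O(|x_i||(M^\circ x)_i|)$. For a unit vector $v\perp e_i$ this gives
$$|v^\top\Xi e_i|\lesssim\mathbb E\Big[x_i^2\big(\sqrt{M_{ii}}\,|q|+|(M^\circ x)_i|\big)|v\cdot x|\Big]\lesssim\frac{\sqrt{M_{ii}}}{k\sqrt\ell}+|M^\circ e_i|,$$
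which is the second bound.

For the third, write $h^3-h_0^3=-\frac32qh_0^5+O(q^2)$. The remainder contributes $O(k^{-2})$ by (10). For a unit vector $v$, let $V=(vv^\top)^\circ$ and $P=q\,x^\top Vx$. Then
$$J_P=(\mu^\top M^\circ\mu)(\mu^\top V\mu)-4\sum_i\vartheta_i(M^\circ\mu)_i(V\mu)_i+2(\vartheta\odot v)^\top M^\circ(\vartheta\odot v).$$
Thus $|J_P(0,\lambda)|\lesssim\|M\|$. With $p_v=\sum_iv_i^2p_i$, we also have
$$|J_P(0,\lambda)-J_P(\omega,\lambda)|\lesssim\|M\|\Big(|\mu|^2+|\mu|^4+\min\big(1,|\omega|\sqrt{p_v},n\omega^2\big)\Big).$$
By (7) and Lemma 2(b), one filter contributes $O(\|M\|(1+\ell\sqrt{p_v}))$. The average of $p_v$ over the filters is $O(K/k)$, which proves the bound.

(d) Replacing $h$ by $h_0$ in $B_{ii}$ costs at most a constant times
$$\mathbb E[x_i^2|q|]\lesssim\|M^\circ\|_{HS}+\theta^{-1/2}|M^\circ e_i|\lesssim\frac1{k\sqrt\ell}.$$
Apply (7) with $P=x_i^2$. As a function of $(\omega^2p_i,\lambda m_i)$, $J_P$ is bounded and has bounded first and second derivatives. Its derivative in the first argument at the origin is $-(3-\theta)/2$.

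The first term of (7), averaged over the filters, defines $\Psi(m_i)$. Its Lipschitz constant is $O(\mathbb E[Rh_0^5])=O(1)$. The second term, divided by $\sqrt{1+\epsilon_j}$, defines $b_{ji}$. It is at most a constant times $\int\omega^{-2}\min(1,\omega^2p_i)\,d\omega\lesssim\sqrt{p_i}$. For a regular filter, Lemma 2(c) gives the stated value. ∎

### A.5 Lemma 4

The $\chi_1^2$ law has bounded hazard rate on $[1,\infty)$. Shifting a threshold above 2 by $\pm\delta$ therefore changes its tail probability by a factor $1+O(\delta)$. Conditioning on the largest of the other squared entries gives the first claim.

Given the $m$-th largest squared entry of a row, and if it exceeds 2, each larger one lies within $\delta$ of it independently with probability $O(\delta)$. Taking $m=\lceil\ell^2\rceil$ gives $|F_j|\le\ell^2$ for all $j$.

The rest of (a)–(c) follows from Gaussian tails, high-moment Markov inequalities and binomial Chernoff bounds, with a union bound. Two cases deserve a calculation. First,
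$$\mathbb P(z_{j*}^2<2\ell-\sqrt\ell)\le\exp\big(-ce^{\sqrt\ell/2}/\sqrt\ell\big).$$
Second, a finalist of an early filter has $z_{ji}^2>2\ell+\sqrt\ell-1$. A column has at most $2e^{-\sqrt\ell/2}L/n$ such entries on average. It has more than $\ell^{-1/4}L/n$ of them with probability at most $\exp(-c\ell^{5/4})$.

For (d) we use two standard facts.

- An $m\times n$ matrix with independent centered entries in $[-1,1]$ has norm $O(\sqrt m+\sqrt n+v)$ with probability at least $1-2e^{-v^2}$ (Vershynin, 2018, Theorem 4.4.5). A union bound over $J$ and $p$ gives the first estimate.
- A sum $\Sigma$ of independent positive semidefinite $d\times d$ matrices of norm at most $D$ satisfies $\mathbb P(\|\Sigma\|\ge v)\le d\,2^{-v/D}$ for $v\ge6\|\mathbb E\Sigma\|$ (Tropp, 2012). The rows of the second matrix have squared length at most $n^2$. By sign symmetry, their second moment matrix has norm at most 2. A union bound over $p,p'$ gives the second estimate. ∎

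### A.6 Lemma 5

Fix an active filter. We argue by continuity, assuming up to the present that
$$s\le1/\ell,\qquad n/2\le|U_{F^c}|^2\le2n,\qquad\sum_{i\notin F}U_i^{10}\le C_1n,\qquad\max_{i\notin F}U_i^2\le\ell^3,$$
for a large constant $C_1$. We will improve each of these bounds.

Under these assumptions the filter is regular, $|\xi_i|\asymp|U_i|$, $a\asymp1/(kr)$ and $\sigma/(a\alpha)\asymp k\sqrt n$. Equation (3) and Lemma 2(c) give
$$\frac{dU_i}{ds}=U_i^3+\kappa_iU_i+O\Big(\frac{|U_i|(U_i^4+K^2)}k\Big)+\zeta_i,\qquad|\kappa_i|\lesssim\Omega,\tag{11}$$
$$\frac{d|U_i|}{ds}\ge\big(c\min(U_i^2,k)-CK\big)|U_i|-|\zeta_i|.\tag{12}$$
In (I), balance and Lemma 3 give
$$|\zeta_i|\lesssim K+|U_i|/\sqrt\ell,\qquad|\zeta|\lesssim K\sqrt n/k.\tag{13}$$
In (II), $\int|\zeta|\,ds\le1/\ell$ because the filter has not been discarded.

In both regimes, on any clock interval $[s',s'']$ where $\ell/2\le U_i^2\le\sqrt k$, (11) yields
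$$U_i^{-2}(s'')=U_i^{-2}(s')-2(s''-s')+O(\mathcal E),\qquad\mathcal E=\frac1\ell\int\Omega\,ds+\frac K{\ell^{5/2}}\lesssim\frac K{\ell^2}.\tag{14}$$

**(Length of the race.)** Let $s_1$ be the first clock time at which $\max_iU_i^2=\sqrt k$. Apply (14) to each coordinate, starting either from $0$ or from its last visit to $U_i^2=\ell$. This gives $s_1=1/(2z_*^2)+O(\mathcal E)$, unless the filter is discarded or $t^*$ is reached first.

By (12), a coordinate of size $V\ge\sqrt\ell$ doubles within clock time $O(1/\min(V^2,k))$, and it never loses more than $1/\ell$. Since $r\lesssim\sqrt n/\max_i|U_i|$, the filter settles before any coordinate reaches $n^{2b+1}$. While the filter is active, we therefore have
$$s\le\frac1{2z_*^2}+O(\mathcal E)+O(k^{-1/2})\le\frac{1+O(\ell^{-1/2})}{4\ell},\tag{15}$$
and only $O(k^{-1/2})$ of this clock time comes after $s_1$.

**(Small entries.)** By (14) and (15), a small entry has
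$$U_i^{-2}\ge\frac1{(2-\eta)\ell}-\frac{1+o(1)}{2\ell}\gtrsim\frac1\ell .$$
So $|dU_i/ds|\lesssim\ell|U_i|+|\zeta_i|$, and Grönwall's inequality gives $|U_i|\lesssim1+|z_i|$. Integrating (11) then gives the stated bound on $|U_i-z_i|$.

Together with Lemma 4(a), this shows that $|U_{F^c}|^2=n(1+O(K/\ell))$ and $\sum_{i\notin F}U_i^{10}\le\sum_iz_i^{10}+o(n)$.

**(Timing.)** It follows that
$$a=\frac{c_0}{2kr}\big(1+O(K/\ell)\big).\tag{16}$$
Before $s_1$ we have $r=1-O(n^{-c})$, and hence $s=(1+O(K/\ell))\,t/(4\ell T_0)$. After $s_1$ the filter stays active for a time $O(\sqrt k)=o(T_0)$. A filter that is not early has $s_1\ge(1-O(\ell^{-1/2}))/(4\ell)$. This proves (b).

**(Large entries outside $F$.)** By (15) and (16), the clock time spent after $T_-$ is $O(\ell^{-4/3})$. Balance then gives
$$\int\Omega\,ds\lesssim\frac1{K\ell}+\frac K{\ell^{4/3}}\lesssim\frac1{K\ell},$$
so $\mathcal E\lesssim1/(K\ell^2)$. For a large entry $i\notin F$, (14) and (15) now give
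$$U_i^{-2}\ge z_i^{-2}-z_*^{-2}-O\Big(\frac1{K\ell^2}\Big)\gtrsim\frac\delta{\ell^2}.$$
Thus $U_i^2=o(\ell^3)$. This closes the continuity argument and proves (a).

**(Settled filters.)** Suppose that $\max_{i\notin F}|w_i|=n^{-2b}$, attained at $i$. The sign argument in the proof of Lemma 3(b) gives
$$\operatorname{sign}(w_i)\,\mathbb E[\phi'(y)hx_i]\ge c|w_i|\,\mathbb E[\phi''(y)\mid i\in S]-C|M^\circ e_i|.$$
Given $i\in S$, with probability at least $1/2$ the support misses $F$ and $\operatorname{Var}(y\mid S)\le4nw_i^2$. Since $\epsilon_j\le nw_i^2$, the first term on the right is at least $c'n^{-1/2}$.

All other terms in the $i$-th coordinate of (2) are $O(|M^\circ e_i|+|B^\circ e_i|+n^{-2b})=o(n^{-1/2})$. Hence $|w_i|$ strictly decreases, which proves (c). ∎

### A.7 Lemma 6

**(Construction.)** Stop filter $j$ at the first time $\tau_j$ at which $\max_i|U_{ji}|=\ell^5\sqrt n$ or it is discarded. In this construction, set $a_j$ and $\kappa_{ji}$ to zero after $\tau_j$.

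Let $\hat U_{ji}=0$ for large entries. For small entries, let $\hat U_{ji}$ solve $\partial_t\hat U_{ji}=a_j(\hat U_{ji}^3+\kappa_{ji}\hat U_{ji})$ from $z_{ji}$. Explicitly,
$$\hat U_{ji}=\frac{z_{ji}e^{\Phi_{ji}}}{\sqrt{1-z_{ji}^2\Theta_{ji}}},\qquad\Phi_{ji}=\int a_j\kappa_{ji}\,dt,\qquad\Theta_{ji}=2\int a_je^{2\Phi_{ji}}\,dt .$$

Concatenating factorizations over time gives
$$\Big\|\int\operatorname{diag}(a(t))X(t)\,dt\Big\|_f\le\max_j\|a_j\|_{L^2}\Big(\int\|X(t)\|_f^2\,dt\Big)^{1/2}.$$
All integrals stop by time $(1+o(1))T_0$. Before $\tau_j$ we have $r\gtrsim\ell^{-6}$, so $a_j\lesssim\ell^6/k$. By (15) and (16),
$$\int a_j^2\,dt=\int a_j\,ds\le(1+o(1))\frac{c_0}{8k\ell},\qquad\text{so}\qquad\|a_j\|_{L^2}\sqrt{T_0}\le\frac{1+o(1)}{4\ell}.$$

The matrix $\kappa(t)$ is a sum of two rank-one matrices with entries $O(K)$. Therefore $\|\Phi\|_f\lesssim K/\ell$. By (4), the entrywise exponentials $e^\Phi$ and $e^{2\Phi}$ have norm $1+o(1)$. Hence $z_0^2\|\Theta\|_f\le1-\eta/3$.

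The binomial series for $(1-v)^{-1/2}$, whose coefficients are at most 1, now gives the stated expansion. With (4) and Lemma 4(d), it implies
$$\|\hat U_J\|\lesssim\ell\sqrt{n+|J|}\qquad\text{for every set $J$ of rows.}\tag{17}$$

**(Accuracy.)** On small entries both $U$ and $\hat U$ are $O(\sqrt\ell)$. Before $\tau_j$, Grönwall's inequality for (11) bounds their Euclidean distance on these entries by $O(K^2\sqrt n/(k\ell)+1/\ell)$. The large entries outside $F$ have norm $O(n^{\eta/4}\ell^{3/2})$.

After $\tau_j$ the filter stays active for a clock time $O(\ell/k)$, by (12). During this time the small entries move by $O(K\ell\sqrt n/k+1/\ell)$ in norm, while $r\lesssim\ell^{-5}$. This proves the approximation claim. In (II), where $k\ge\sqrt n$, it also gives $|U_{F^c}-\hat U_j|\lesssim n^\eta$.

**(Discarded filters.)** In (II), split $w\odot\chi$ into $u$, $-u\odot(1-\chi)$ and its part on $F$. Lemmas 2 and 3(a), with (9), give
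$$|H|\lesssim\frac{|M^\circ u|}r+\frac{K\nu}k+\nu\sum_{i\in F}\min\Big(\frac{|w_i|}r,1\Big).$$
With $U_*=\max_i|U_i|$, it follows that
$$|\zeta|\lesssim k\big(|M^\circ\hat U_j|+|B^\circ\hat U_j|\big)+k\nu n^\eta+K\nu\sqrt n+k\nu\ell^2\min(U_*,\sqrt n).$$
Here $k\nu=n^{-7\eta}$. Summing the doubling times over dyadic values of $U_*$ gives $\int\min(U_*,\sqrt n)\,ds\lesssim\ell$. The last three terms therefore integrate to $o(1/\ell)$. So does the first term after $\tau_j$, where its integral is $O(\ell\nu\sqrt n)$.

Since $ka_j\lesssim\ell^6$ before $\tau_j$, every discarded filter satisfies
$$\int_0^{\min(t^*,2T_0)}\big(|M^\circ\hat U_j|+|B^\circ\hat U_j|\big)\,dt\gtrsim\ell^{-7}.$$
Sum this over the set $J$ of discarded filters. We have $\sum_{j\in J}|M^\circ\hat U_j|\le\sqrt{|J|}\,\nu\|\hat U_J\|$, and likewise for $B^\circ$. By (17),
$$|J|\lesssim\ell^8k\nu\sqrt{|J|(n+|J|)},$$
and hence $|J|\le n^{1-\eta}$. ∎

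### A.8 Lemma 7

Assume balance on $[0,t^*]$. We show that all its inequalities hold strictly at $t^*$.

The argument also establishes balance at time $0$. There $U=z$, and the descriptions in Lemmas 5 and 6 hold with $\hat U=z_0\mathsf Y^{(0)}$. The bounds on $M$ below use only these descriptions. They imply (1), which is all that Lemmas 2 and 3 require.

The lengths $|W_j|$ are controlled by Lemmas 1(b) and 4(a).

The discarded filters form a fraction at most $n^{-1-\eta}$. By Lemma 2(b), any filter has $\int|w\odot\chi|^2d\pi_{3/2}\lesssim1$. The discarded filters thus add $O(n^{-1-\eta})$ to the Hilbert–Schmidt norms of $M$ and $\widetilde B$. They add $O(n^{-\eta})$ to $nM_{ii}$ and to $kL^{-1}\sum_jb_{ji}$. By Lemmas 5(c) and 2(b), the entries of settled filters outside $F$ obey the same bounds.

**(Diagonal entries.)** Fix $i$. An active filter with $i\notin F_j$ has
$$nw_{ji}^2=r_j^2\xi_{ji}^2,\qquad kb_{ji}=(\tfrac32c_0+O(n^{-c}))\,r_j\xi_{ji}^2 .$$
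By Lemmas 4(a) and 5(a), small entries contribute $O(1)$ to the averages of these quantities, and large entries contribute $O(n^{-c})$. The $O(L/n)$ filters with $i\in F_j$ contribute $O(1)$ to $nM_{ii}$ and $O(\sqrt\theta)$ to $kL^{-1}\sum_jb_{ji}$. Hence $M_{ii}\lesssim1/n$, and Lemma 3(d) gives $\Omega\lesssim1=o(K)$. The same count, with Lemma 2, gives $\widetilde B_{ii}\lesssim1/n$.

Now let $t^*\le T_-$. Early filters form a fraction at most $\ell^{-1/4}$. Their small entries contribute $O(\ell^{-1/5})$ by Hölder's inequality, and their finalists contribute $O(\ell^{-1/4})$.

The other active filters have $r_j=1-O(n^{-c})$. Their finalists satisfy $w_{ji}^2\lesssim\sqrt k/n$, and their small entries satisfy $\xi_{ji}=z_{ji}+O((K/\ell)(1+|z_{ji}|^3))$. Therefore
$$nM_{ii}=1+O(\ell^{-1/5}),\qquad kB_{ii}=k\Psi(m_i)+\tfrac32c_0+O(\ell^{-1/5}).$$
Thus $\Omega\lesssim\ell^{-1/5}=o(1/K)$.

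**(Off-diagonal entries.)** Apart from discarded filters, both $M$ and $\widetilde B$ have the form $L^{-1}\sum_j\int V_jV_j^\top$. For $M$, the vector is $V_j=w_j$ and the measure is a point mass. For $\widetilde B$, it is $V_j=w_j\odot\chi$ under $\pi_{3/2}$. By Lemmas 2 and 6, and by (9) with $m_i\lesssim1/k$, we can write
$$V_j=\frac{c_j\hat U_j}{\sqrt n}+V_j'+V_j''.$$
Here $\int c_j^2\lesssim1$, with $c_j=0$ for settled filters. The vector $V_j'$ is supported on $F_j$ and has $\int V_{ji}'^2\lesssim1$. The remainder satisfies $\int|V_j''|^2\lesssim\Delta^2$ for $M$, and $\int|V_j''|^2\lesssim\Delta^2+k^{-2}$ for $\widetilde B$.

By (17) and Lemma 4(b,c), the first two summands have second moment matrices of norm $O(\ell^2/n)$.

In (I), we conclude that $\|M\|\lesssim\Delta^2=o(1/(\ell k^2))$ and $\|\widetilde B\|\lesssim k^{-2}$. Since $\widetilde B$ is positive semidefinite, $|\widetilde Be_i|^2\le\widetilde B_{ii}\|\widetilde B\|\lesssim1/(nk^2)$. Lemma 3(c) gives $\|B^\circ\|\lesssim k^{-2}$ and $|B^\circ e_i|\lesssim1/(k\sqrt n)$. These improve the required bounds by a factor of order $K$.

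In (II), the terms containing $V_j''$ have Hilbert–Schmidt norm $O(\Delta(\Delta+\ell/\sqrt n))=O(\Delta^2)$. We test the other terms against a symmetric matrix $T$ with zero diagonal and $\|T\|_{HS}=1$.

- By Lemma 4(c), the terms $V_j'V_j'^\top$ contribute $O(\ell^4n^{-2}\sum_{i,i'}|T_{ii'}|)=O(\ell^4/n)$.
- By (17) applied to $J_i=\{j:i\in F_j\}$, and since $L/n\ge n$, the mixed terms contribute at most a constant times
$$\frac1{L\sqrt n}\sum_i\sum_{j\in J_i}|\hat U_j\cdot Te_i|\lesssim\frac\ell{n^{3/2}}\sum_i|Te_i|\le\frac\ell n .$$
- By (4), Lemma 4(d) and the expansion in Lemma 6, the matrix with rows $j$, columns $i\ne i'$ and entries $\hat U_{ji}\hat U_{ji'}$ has norm $O(\ell^{3/2}\sqrt L)$. Hence $(nL)^{-1}\sum_j|\hat U_j^\top T\hat U_j|\lesssim\ell^{3/2}/n$.

With Lemma 3(c), we obtain $\|M^\circ\|_{HS}+\|B^\circ\|_{HS}\lesssim n^{-1+2\eta}=o(\nu)$.

All the inequalities are strict, so by continuity balance persists up to time $n^b$. ∎
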